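# Conflict-Averse Gradient Descent Has Worst-Case Excess Risk $\Theta\big(1/\sqrt n+c^2\log(e/c)\big)$ on Smooth Convex Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Conflict-Averse Gradient descent (CAGrad) chooses the update that most helps the worst-off task within a ball of relative radius $c$ around the average gradient. For $c<1$ it keeps the convergence guarantee of gradient descent (GD) on the average training loss. We show that it does not keep the guarantee of GD on the test loss. We consider full-batch training without momentum on $n$ examples, with convex, 1-Lipschitz, 1-smooth losses and a population minimizer within unit distance. For $0<c\le1$ and unrestricted dimension, the worst-case excess risk of optimally tuned and optimally stopped CAGrad is $\Theta(n^{-1/2}+c^2\log(e/c))$. The second term comes from a two-task problem, depending on $n$ and $c$, in dimension $O(n\log n+\log(1/c))$. On this problem the excess risk of GD tends to zero for every training set. With probability at least $1-1/n$, the lower bound holds at every iterate of CAGrad for every nonnegative step-size sequence. The construction also applies to Nash-MTL and IMTL-G. For $c<1$, the error floor disappears in dimension $o(n)$, and also when the number of tasks is fixed and their weights are uniformly bounded.

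## 1 Introduction

Multi-task learning (MTL) trains one model on several losses. The simplest method is GD on their average, in which a task with a large gradient can dominate the update. Gradient manipulation methods change the update to protect the other tasks. CAGrad, due to Liu, Liu, Jin, Stone and Liu [1], limits this change to a fraction $c$ of the norm of the average gradient. For $c<1$, that constraint preserves the convergence of GD, at the cost of a factor $1/(1-c^2)$.

However, this theorem concerns the training loss, while MTL methods are compared on test data. For GD on smooth convex Lipschitz losses, early stopping gives excess test loss $O(n^{-1/2})$ in every dimension [6]. Since CAGrad stays close to GD at each step, one might expect a similar bound with a constant that depends on $c$. Empirical studies have questioned the test benefit of gradient manipulation [3, 4], and stability analyses suggest that it can slow the statistical rate [5]. These works do not determine the worst-case test loss of CAGrad.

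We determine it up to absolute constants, for full-batch CAGrad on normalized smooth convex Lipschitz problems of arbitrary dimension. With the best step sizes and stopping time, the excess risk for $0<c\le 1$ is

$$\Theta\Big(\frac1{\sqrt n}+c^2\log\frac ec\Big).$$

Thus no fixed $c>0$ admits a dimension-free learning guarantee, and CAGrad matches the rate of GD exactly when $c=O(n^{-1/4}/\sqrt{\log n})$. The upper bound holds for every rule that stays in the ball. In the worst case, the conflict-averse choice is therefore as costly as an adversarial one.

The cause is that CAGrad gives the weaker of two tasks a fixed share of each step, however small its gradient is. In our example that gradient is entirely due to sampling noise. The distance travelled to learn one task then forces a proportional distance in a direction that overfits the other.

## 2 Background

We first describe the statistical setting, and then recall what is known about GD and CAGrad in it.

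### 2.1 Multi-task Learning from Samples

A problem consists of losses $\ell_1(\theta;z),\dots,\ell_K(\theta;z)$ with $\theta\in\mathbb R^m$, a distribution for $z$, and an initial point $\theta_0$. The learner receives i.i.d. examples $z_1,\dots,z_n$. Write $\ell_0=\frac1K\sum_{i=1}^K\ell_i$, and for $i=0,\dots,K$ let

$$L_i(\theta)=\mathbb E_z\,\ell_i(\theta;z),\qquad \hat L_i(\theta)=\frac1n\sum_{j=1}^n\ell_i(\theta;z_j),\qquad g_i=\nabla\hat L_i(\theta).$$

A function is $H$-smooth if its gradient is $H$-Lipschitz.

**Assumption 2.1.** Every $\ell_i(\cdot;z)$ is convex, 1-Lipschitz and 1-smooth. The population loss $L_0$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le1$.

The *excess risk* is $\mathcal E(\theta)=L_0(\theta)-L_0(\theta^*)$.

### 2.2 Prior Guarantees and Their Scope

**Gradient Descent.** Let $\tilde\theta_t$ be the iterates of GD on $\hat L_0$ with step size $0<\alpha\le1$. The stability bound of [6] and the standard convex rate give

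$$\mathbb E\,\mathcal E(\tilde\theta_T)\le\frac1{2\alpha T}+\frac{2\alpha T}{n}.\tag{1}$$

**CAGrad.** The update is $\theta_{t+1}=\theta_t-\alpha_td_t$, where $d_t$ maximizes $\min_{i\in[K]}\langle g_i,d\rangle$ subject to

$$\|d-g_0\|\le c\|g_0\|.\tag{2}$$

For $w$ in the probability simplex, let $g_w=\sum_iw_ig_i$. Algorithm 1 of [1] computes

$$d=g_0+\frac{c\|g_0\|}{\|g_{w^*}\|}\,g_{w^*},\qquad w^*\in\arg\min_w\ \langle g_w,g_0\rangle+c\|g_0\|\|g_w\|.\tag{3}$$

We set $d=g_0$ if $g_{w^*}=0$. In our main example this happens only when $g_0=0$, where (2) leaves no other choice.

For $c<1$ and $\alpha\le1$, the proof in [1] shows that every $d$ satisfying (2) obeys

$$\hat L_0(\theta-\alpha d)-\hat L_0(\theta)\le\frac\alpha2\big(\|d-g_0\|^2-\|g_0\|^2\big)\le-\frac\alpha2(1-c^2)\|g_0\|^2.\tag{4}$$

We ask how much of (1) survives when $c>0$.

## 3 Main Results

Sec. 3.1 isolates the property of CAGrad that the lower bound uses. Sec. 3.2 states the rates, and Sec. 3.3 shows where the lower bound stops applying.

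### 3.1 Balanced Runs

**Definition 3.1 (Balanced run).** Let $K=2$ and $\rho>0$. A sequence

$$\theta_{t+1}=\theta_t-\lambda_{1,t}\,g_1(\theta_t)-\lambda_{2,t}\,g_2(\theta_t),\qquad\lambda_{1,t},\lambda_{2,t}\ge0,$$

is a *$\rho$-balanced run* if $\lambda_{1,t}\|g_1\|\ge\rho\,\lambda_{2,t}\|g_2\|$ at every step where $g_1,g_2$ are linearly independent and $\|g_1\|\le\|g_2\|/3$.

The coefficients include the step size. They may depend on the whole history, the sample and the distribution.

**Lemma 3.2.** *With two tasks, any $c>0$ and any step sizes $\alpha_t\ge0$, CAGrad produces a $\min\{c,\frac12\}$-balanced run. The exact directions of Nash-MTL [7] and IMTL-G [8] satisfy the balance inequality with $\rho=1$.*

The proof is in Appendix A.1.

### 3.2 Excess Risk Analysis

A *tuning* chooses nonnegative step sizes and a stopping time $T$. It may be randomized and may use the losses and the sample, but it is not told the distribution. Define

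$$\mathcal R(n,c)=\inf_{\text{tunings}}\ \sup_{\text{problems}}\ \mathbb E\,\mathcal E(\theta_T),$$

where $\theta_T$ is the CAGrad iterate. The supremum is over problems satisfying Assumption 2.1, with any $K$ and $m$.

**Theorem 3.3 (Rate of CAGrad).** *For all $n\ge2$ and $0<c\le1$, with absolute implied constants,*

$$\mathcal R(n,c)=\Theta\big(n^{-1/2}+c^2\log(e/c)\big).$$

The next two theorems give the two directions.

**Theorem 3.4 (Lower bound).** *There is an absolute constant $\kappa>0$ with the following property. For every $n\ge2$ and $0<\rho\le\frac12$, some two-task problem in dimension $O(n\log n+\log(1/\rho))$ satisfies Assumption 2.1 and:*

1. *The point $\theta^*$ minimizes $L_1$, $L_2$ and every $\ell_0(\cdot;z)$. For every sample and $0<\alpha\le1$, GD satisfies $\mathcal E(\tilde\theta_T)\le1/(2\alpha T)$.*
2. *With probability at least $1-1/n$ over the sample, every $\rho$-balanced run satisfies*
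$$\inf_{t\ge0}\mathcal E(\theta_t)\ge\kappa\,\rho^2\log(1/\rho).$$

**Remark.** Part 2 holds for all runs simultaneously, so choosing the step sizes or the stopping time on a validation set does not help. By part 1, every Pareto-optimal point of $(L_1,L_2)$ has zero excess risk. The failure is therefore not a choice of a different trade-off between the tasks.

**Theorem 3.5 (Upper bound).** *Suppose Assumption 2.1 holds. Let $\theta_{t+1}=\theta_t-\alpha d_t$ with $0<\alpha\le1$ and arbitrary $d_t$ satisfying (2). If $c\le\frac14$, $\tau:=\alpha T\ge1$ and $24c^2\log\tau\le1$, then*

$$\mathbb E\,\mathcal E(\theta_T)\le\frac1\tau+\frac{4\tau}n+c^2\Big(32+48\big(1+\tau/\sqrt n\big)^2\log\tau\Big).$$

Without early stopping, the excess risk can be arbitrarily large, although $\mathcal E(\theta_0)\le\frac12$.

**Theorem 3.6 (Training to convergence).** *Let $n\ge2$, $0<c<1$ and $A>0$. Some two-task problem in dimension $O(n\log n+(1+A)^2/c^2)$ satisfies Assumption 2.1, part 1 of Theorem 3.4, and the following. With probability at least $1-1/n$, CAGrad with any fixed step size $0<\alpha\le1$ has $\hat L_0(\theta_t)\to\min\hat L_0$, while $\mathcal E(\theta_t)\ge A$ for all large $t$.*

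Theorem 3.5 is proved in Appendix A.2, and the other three in Appendix B.5. We have not optimized the constants.

### 3.3 Limits of the Lower Bound

The example uses dimension nearly linear in $n$. It also uses the fact that the multiplier $c\|g_0\|/\|g_{w^*}\|$ in (3) has no upper bound. Both features are needed.

**Proposition 3.7.** *Fix $0\le c<1$ and $0<\varepsilon<1$. Let $\alpha=1$ and $T=\lceil\varepsilon^{-1-8/(1-c^2)}\rceil$. Consider any sequence of problems satisfying Assumption 2.1 with $n\to\infty$, and any updates satisfying (2). Then $\limsup\mathbb E\,\mathcal E(\theta_T)\le\varepsilon$ in each of these cases:*

1. *$m/n\to0$.*
2. *$K$ is fixed, and $d_t=\sum_{i=1}^K\lambda_{i,t}\,g_i(\theta_t)$ with $0\le\lambda_{i,t}\le B$ for a fixed $B$.*

The proof is in Appendix A.3.

**Remark.** By case 1, the dimension in Theorem 3.4 is optimal up to a factor $\log n$ for fixed $\rho$. Case 2 covers CAGrad with a fixed positive constant added to the denominator in (3). This change restores dimension-free consistency, but it gives up balance on small gradients. Theorem 3.4 shows that a rule with nonnegative task weights cannot have both.

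## 4 Related Work

**MTL Optimization and Generalization.** The guarantees for CAGrad in [1], and their extension by Hu, Ho and Yu [2], concern optimization. Mini-batch gradient manipulation can fail to converge because its direction is biased [9, 10]. In Theorem 3.6 the training gradients are exact and optimization succeeds.

The closest MTL work is by Chen, Fernando, Ying and Chen [5], who identify a trade-off among optimization, generalization and conflict avoidance. For a stochastic multi-gradient method, they prove upper and lower bounds on stability, and upper bounds on population Pareto stationarity that vanish under suitable tuning. A lower bound on stability does not by itself bound the risk from below. Wu et al. [11] prove an error floor for gradient balancing under distribution shift, whereas our training and test distributions agree. To our knowledge, no non-vanishing in-distribution lower bound was known for full-batch CAGrad on smooth convex losses.

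**Overfitting in Convex Learning.** Empirical risk minimizers can overfit in stochastic convex optimization [12], and Feldman [13] showed that linear dimension suffices. Lower bounds for GD on nonsmooth losses were developed in [14–17]. We borrow two ideas from this line. Our penalty $\phi_z$ is a version of Feldman's construction. Writing the sample into one block of parameters, and decoding it into a bad direction in another, follows [15–17].

On smooth losses, (1) rules out an error floor for tuned GD, and the known lower bounds depend on the training time [18]. Our decoder must be smooth and must work for all step sizes at once. We achieve this with cone-shaped decoding regions, on which the encoding gradient cancels exactly. Wilson et al. [19] gave an earlier separation in the same spirit, between SGD and coordinate-wise adaptive methods.

**Inexact Gradients and Path Length.** Constraint (2) is the relative-error model for gradients; see [20] for its optimization theory. Our factor $\log(1/c)$ is a squared path length. The use of a geometric spectrum to obtain long gradient paths is from Gupta, Balakrishnan and Ramdas [21]. Lemma B.2 adapts it to arbitrary step sizes with one step removed.

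## 5 The Hard Instance

The construction answers three questions.

**Question (1)** How can a smooth convex loss point in a direction that depends on the whole sample? (Its main term records the sample and then cancels, which exposes a much smaller term.)

**Question (2)** Why does the run follow such a small gradient? (Balance ties its movement to the movement on the other task.)

**Question (3)** Why does early stopping fail? (Learning the other task requires a long path.)

### 5.1 Construction

Fix $n\ge2$, $0<\rho\le\frac12$ and an integer $J\ge24$. Let $z$ be uniform on $\mathcal Z=\{\pm1,\dots,\pm n^3\}$. We assign unit vectors $b_z$ to the examples, with $b_{-z}=-b_z$. For $V\subset\mathcal Z$ with $|V|=n$, let $\mu_V=\frac1n\sum_{z\in V}b_z$. Call $V$ *decodable* if

$$\tfrac34\le n\langle b_z,\mu_V\rangle\le\tfrac54\quad(z\in V),\qquad n\langle b_z,\mu_V\rangle\le\tfrac14\quad(z\notin V).\tag{5}$$

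If $V$ is decodable, so is $-V$.

**Lemma 5.1.** *The vectors $b_z$ can be chosen in dimension $O(n\log n)$ so that, with probability at least $1-1/n$, the set $S=\{z_1,\dots,z_n\}$ has $n$ elements and is decodable. There are also unit vectors $\xi_V=\xi_{-V}$ in dimension $O(n\log n)$, indexed by decodable sets, with $\langle\xi_V,\xi_{V'}\rangle\le\frac12$ whenever $V'\ne\pm V$.*

Let $v_V=(1,\xi_V)/\sqrt2$. These are unit vectors with nonnegative pairwise inner products. Let $C_z$ be the convex cone generated by $\{v_V:V\text{ decodable},\,z\in V\}$, or $\{0\}$ if this set is empty. Let $h(u)=u^2/2$ for $|u|\le1$ and $h(u)=|u|-\frac12$ otherwise, and let $\psi(u)=\log(1+e^{-u})$. Set

$$\delta=\frac{\rho}{4000\,n^{3/2}},\qquad\gamma=\frac{2^{-J}}{2\sqrt J},\qquad\beta=\gamma\delta.$$

The parameter is $\theta=(x,p,y)$, where $x\in\mathbb R^J$, $p$ lies in the space of the $b_z$, and $y$ lies in the space of the $v_V$. Define

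$$f(x)=\sum_{k=1}^J2^{-k}h(x_k),\qquad\phi_z(y)=h\big(\operatorname{dist}(y,C_z)\big),$$

$$A_V(p,y)=\langle\mu_V,p\rangle-30n\delta+\delta\,\psi(\langle v_V,y\rangle),\qquad\Phi=\max\Big\{0,\ \max_{V\text{ decodable}}A_V\Big\}.$$

Let $\Phi_\delta(u)=\min_{u'}\{\Phi(u')+\|u-u'\|^2/(2\delta)\}$ be the Moreau envelope of $\Phi$. The two losses are

$$\begin{aligned}\ell_1(\theta;z)&=\beta\,\Phi_\delta(p,y)-\beta\langle b_z,p\rangle+\tfrac12\phi_z(y),\\ \ell_2(\theta;z)&=f(x)+\beta\langle b_z,p\rangle.\end{aligned}\tag{6}$$

We take $\theta_0=(J^{-1/2}\mathbf 1,0,0)$ and $\theta^*=0$. The dimension is $J+O(n\log n)$.

### 5.2 Behavior of a Balanced Run

The linear terms in (6) cancel in the average, so GD never moves $p$ or $y$. A balanced run first moves $p$ along $\mu_S$, until the piece $A_S$ becomes active. The gradient of that piece cancels the linear term of task 1, and what remains moves $y$ along $v_S$. This direction incurs no penalty $\phi_z$ on the training examples, but it does on most new ones.

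**Proposition 5.2.** *Problem (6) satisfies Assumption 2.1 and part 1 of Theorem 3.4. Suppose $S$ is decodable, and consider any $\rho$-balanced run. Let $T_1\le\infty$ be the first time at which $\|x_t\|_\infty\le1/(2\sqrt J)$. Then*

$$\min\{\hat L_0(\theta_t),\,\mathcal E(\theta_t)\}\ge\frac{2^{-J}}{16J}\quad(t<T_1),\qquad\mathcal E(\theta_t)\ge\frac3{16}\,h\Big(\frac{\rho\sqrt J}{512}\Big)\quad(t\ge T_1).$$

Lemma 5.1 and Proposition 5.2 are proved in Appendix B.

**Remark (shared data is not needed).** Delete the linear term from $\ell_2$. The tasks then use disjoint parameters, and only task 1 depends on the data. The population losses are unchanged. Part 2 of Theorem 3.4 still holds, by the same proof with $W_t=0$ in Appendix B.4.

**Remark (unequal gradient norms are not needed).** Add a coordinate $r$, initialized at $0$, and use the four losses $\frac12[\ell_i(\theta;z)+h(r\pm1)]$. At $r=0$ their training gradients are $\frac12(g_i,\pm1)$, whose norms lie in $[\frac12,\frac1{\sqrt2}]$. The CAGrad objective at $(d,d_r)$ is $\frac12(\min_i\langle g_i,d\rangle-|d_r|)$, and the ball is centered at $\frac12(g_0,0)$. Hence $d_r=0$, and $d$ is half the two-task direction. The lower bounds for CAGrad persist, with the excess risk halved.

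## 6 Conclusion

Under Assumption 2.1 and in unrestricted dimension, full-batch CAGrad with $0<c\le 1$ adds a term of order $c^2\log(e/c)$ to the optimal excess risk. No choice of step sizes or stopping time removes this term. Our results do not cover mini-batches, momentum, Adam or averaged iterates. Two questions remain open: whether the factor $\log n$ in the dimension is needed, and what the exact rate is when the task weights are bounded by $B$.

## References

[1] B. Liu, X. Liu, X. Jin, P. Stone, Q. Liu. Conflict-averse gradient descent for multi-task learning. NeurIPS, 2021. arXiv:2110.14048.

[2] Z. Hu, K. Ho, Y. Yu. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452.

[3] V. Kurin et al. In defense of the unitary scalarization for deep multi-task learning. NeurIPS, 2022.

[4] D. Xin et al. Do current multi-task optimization methods in deep learning even help? NeurIPS, 2022.

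[5] L. Chen, H. Fernando, Y. Ying, T. Chen. Three-way trade-off in multi-objective learning: optimization, generalization and conflict-avoidance. arXiv:2305.20057.

[6] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[7] A. Navon et al. Multi-task learning as a bargaining game. ICML, 2022.

[8] L. Liu et al. Towards impartial multi-task learning. ICLR, 2021.

[9] S. Zhou et al. On the convergence of stochastic multi-objective gradient manipulation and beyond. NeurIPS, 2022.

[10] H. Fernando et al. Mitigating gradient bias in multi-objective learning: a provably convergent approach. ICLR, 2023.

[11] C. Wu, T. Zou, Y. Wu, J. Wang. CORE-MTL: rethinking gradient balancing via causal orthogonal representations. arXiv:2606.02221.

[12] S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.

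[13] V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.

[14] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[15] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058.

[16] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

[17] T. Burla, R. Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350.

[18] P. Zhang, J. Teng, J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758.

[19] A. Wilson, R. Roelofs, M. Stern, N. Srebro, B. Recht. The marginal value of adaptive gradient methods in machine learning. NeurIPS, 2017.

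[20] P. Vernimmen, F. Glineur. Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. arXiv:2506.17145.

[21] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

## A Algorithm Details and Upper Bounds

### A.1 Proof of Lemma 3.2

Formula (3) gives nonnegative weights, and the step size multiplies both by the same factor. Suppose $g_1,g_2$ are linearly independent and $\|g_1\|\le\|g_2\|/3$. Then $g_{w^*}\ne0$, and

$$d=\lambda_1g_1+\lambda_2g_2,\qquad\lambda_i=\frac12+\frac{c\|g_0\|w_i^*}{\|g_{w^*}\|}.$$

Let $\Lambda_i=\lambda_i\|g_i\|$, let $\chi$ be the cosine of the angle between $g_1$ and $g_2$, and let $\rho=\min\{c,\frac12\}$.

If $w_2^*=0$, then $\Lambda_2=\|g_2\|/2$ and

$$\Lambda_1=\tfrac12\|g_1\|+c\|g_0\|\ge\tfrac12\|g_1\|+\tfrac\rho2\big(\|g_2\|-\|g_1\|\big)\ge\rho\Lambda_2.$$

Suppose instead that $w_2^*>0$. At $w^*$, the $i$-th partial derivative of the objective in (3) is $\langle g_i,d\rangle$. Optimality on the simplex gives $\langle g_2,d\rangle\le\langle g_1,d\rangle$, that is,

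$$\|g_2\|(\Lambda_2+\chi\Lambda_1)\le\|g_1\|(\Lambda_1+\chi\Lambda_2).$$

Since $|\chi|\le1$, we get $\Lambda_2(\|g_2\|-\|g_1\|)\le\Lambda_1(\|g_1\|+\|g_2\|)$. Hence $\Lambda_1\ge\Lambda_2/2$.

Nash-MTL uses positive weights with $\lambda_i\langle g_i,d\rangle=1$, so $\Lambda_1^2+\chi\Lambda_1\Lambda_2=\Lambda_2^2+\chi\Lambda_1\Lambda_2$. IMTL-G uses weights summing to one that equalize $\langle g_i,d\rangle/\|g_i\|$, so $\Lambda_1+\chi\Lambda_2=\Lambda_2+\chi\Lambda_1$ with $\chi<1$. In both cases $\Lambda_1=\Lambda_2>0$. ∎

### A.2 Proof of Theorem 3.5

For $\alpha\le1$, the map $\theta\mapsto\theta-\alpha\nabla\hat L_0(\theta)$ is nonexpansive, because $\hat L_0$ is convex and 1-smooth.

We first recall why (1) holds. Replacing one example changes $\nabla\hat L_0$ by at most $2/n$, and hence changes $\tilde\theta_T$ by at most $2\tau/n$. The losses are 1-Lipschitz, so the expected generalization gap is at most $2\tau/n$ [6]. Adding the standard bound $\hat L_0(\tilde\theta_T)-\hat L_0(\theta^*)\le1/(2\tau)$ gives (1).

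Write

$$G_t=\|\nabla\hat L_0(\theta_t)\|,\qquad F_t=\hat L_0(\theta_t)-\hat L_0(\theta^*),\qquad P=\alpha\sum_{t<T}G_t,\qquad\sigma=\|\nabla\hat L_0(\theta^*)\|.$$

Since $\nabla L_0(\theta^*)=0$, we have $\mathbb E\sigma^2\le1/n$.

**Comparison with GD.** Nonexpansiveness and (2) give

$$\|\theta_T-\tilde\theta_T\|\le cP,\qquad\|\theta_t-\theta^*\|\le D:=1+\tau\sigma+cP\quad(t\le T).$$

Smoothness gives $\|\nabla L_0\|^2\le2\mathcal E$. Therefore

$$\mathcal E(\theta_T)\le\mathcal E(\tilde\theta_T)+\|\nabla L_0(\tilde\theta_T)\|\,cP+\tfrac12c^2P^2\le2\mathcal E(\tilde\theta_T)+c^2P^2.\tag{7}$$

**Bounding the path length.** Convexity and (2) give

$$\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\theta^*\|^2-2\alpha F_t+2\alpha cG_tD+\alpha^2(1+c)^2G_t^2.$$

Summing over $t<T$,

$$2\alpha\sum_{t<T}F_t\le1+2cPD+(1+c)^2\alpha^2\sum_{t<T}G_t^2.\tag{8}$$

Convexity also gives $F_T\ge-\sigma D$. By (4),

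$$F_t\ge-\sigma D+\frac\alpha2(1-c^2)\sum_{s=t}^{T-1}G_s^2.\tag{9}$$

Take $t=0$ in (9). Since $F_0\le1$, $\alpha\le1$ and $\sigma\le D-1$, we obtain $\alpha^2\sum_{t<T}G_t^2\le2D^2/(1-c^2)$. Now let $Q=\alpha^2\sum_{s<T}(s+1)G_s^2$. Substituting (9) into (8) gives

$$(1-c^2)Q\le1+2(cP+\tau\sigma)D+2\,\frac{1+c}{1-c}\,D^2\le\Big(2+\frac{10}3\Big)D^2.$$

Here we used $cP+\tau\sigma=D-1$ and $c\le\frac14$. Thus $Q\le6D^2$.

The first $\lceil1/\alpha\rceil$ steps contribute at most $2$ to $P$. Over the remaining steps, $\sum_s1/(s+1)\le\log\tau$. Cauchy–Schwarz therefore gives

$$P\le2+\sqrt{Q\log\tau}\le2+(1+\tau\sigma+cP)\sqrt{6\log\tau}.$$

By hypothesis $c\sqrt{6\log\tau}\le\frac12$, so $P\le4+2(1+\tau\sigma)\sqrt{6\log\tau}$. It follows that

$$\mathbb EP^2\le32+48\big(1+\tau/\sqrt n\big)^2\log\tau.$$

Combining this with (1) and (7) proves the theorem. ∎

### A.3 Proof of Proposition 3.7

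We keep the notation $F_t$ and $G_t$. A crude bound on the training loss suffices.

**Lemma A.1.** *Suppose Assumption 2.1 holds, $c<1$, $0<\alpha\le1$, and the updates satisfy (2). For $0<\varepsilon<1$, we have $F_T\le\varepsilon$ whenever $\alpha T\ge\varepsilon^{-1-8/(1-c^2)}$.*

*Proof.* Suppose $F_T>\varepsilon$. By (4), $F_t>\varepsilon$ for all $t\le T$. Let $r_t=1+2\alpha\sum_{s<t}G_s$ and $\zeta=(1-c^2)/4$. Then $\|\theta_t-\theta^*\|\le r_t$, so convexity gives $G_t\ge F_t/r_t$. By (4) and the inequality $1-\zeta u\le(1+u)^{-\zeta}$ for $u\ge0$,

$$F_{t+1}\le F_t\Big(1-\zeta\,\frac{r_{t+1}-r_t}{r_t}\Big)\le F_t\Big(\frac{r_t}{r_{t+1}}\Big)^{\zeta}.$$

Hence $\varepsilon<r_T^{-\zeta}$. Also $G_t\ge\varepsilon/r_T$ for $t<T$, so $r_T^2\ge\alpha T\varepsilon$. Together these give $\alpha T<\varepsilon^{-1-2/\zeta}$, a contradiction. ∎

Let $\Delta(\theta)=(L_0-\hat L_0)(\theta)-(L_0-\hat L_0)(\theta^*)$. This function is 2-Lipschitz, and Lemma A.1 gives $\mathcal E(\theta_T)\le\varepsilon+\Delta(\theta_T)$.

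For a fixed $\theta$ within distance $r$ of $\theta^*$, Hoeffding's lemma shows that $\Delta(\theta)$ is centered and sub-Gaussian with variance proxy $r^2/n$. So for any deterministic finite set $\mathcal N$ of such points,

$$\mathbb E\,\Delta(\theta_T)\le2\,\mathbb E\operatorname{dist}(\theta_T,\mathcal N)+r\sqrt{2\log|\mathcal N|/n}.\tag{10}$$

Fix $0<\nu<1$.

*Case 1.* The iterate lies in the ball of radius $r=1+2T$ around $\theta^*$. Let $\mathcal N$ be a $\nu$-net of this ball with $|\mathcal N|\le(3r/\nu)^m$. The last term of (10) tends to zero, and the first is at most $2\nu$.

*Case 2.* Let $\mathcal G$ be a finite $\nu$-net of $[0,B]^{KT}$ in the maximum norm. For $\lambda\in\mathcal G$, let $\bar\theta^\lambda_t$ be the run from $\theta_0$ that uses weights $\lambda$ and population gradients. These points are deterministic and lie within $r=1+TKB$ of $\theta^*$. Let

$$\Xi=\max_{\lambda\in\mathcal G,\ t<T,\ i\in[K]}\|\nabla\hat L_i(\bar\theta_t^\lambda)-\nabla L_i(\bar\theta_t^\lambda)\|.$$

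Then $\mathbb E\,\Xi\le\sqrt{|\mathcal G|TK/n}$. Round the realized weights to some $\lambda\in\mathcal G$, and set $e_t=\|\theta_t-\bar\theta_t^\lambda\|$. We have $e_0=0$ and

$$e_{t+1}\le(1+KB)e_t+KB\,\Xi+K\nu.$$

Thus $e_T\le C(\Xi+\nu)$, where $C$ depends only on $K,B,T$. Apply (10) with $\mathcal N=\{\bar\theta_T^\lambda:\lambda\in\mathcal G\}$.

In both cases, letting $n\to\infty$ and then $\nu\to0$ completes the proof. ∎

## B Lower Bound Details

### B.1 Proof of Lemma 5.1

Let $M=\lceil32n\log(4n^4)\rceil$, and draw $b_1,\dots,b_{n^3}$ independently and uniformly from $\{\pm M^{-1/2}\}^M$. The values $|z_1|,\dots,|z_n|$ are distinct except with probability at most $\binom n2/n^3\le1/(2n)$. Fix a sample for which they are distinct, and let

$$Y_i=\Big\langle b_i,\sum_{j:\,|z_j|\ne i}b_{z_j}\Big\rangle,\qquad 1\le i\le n^3.$$

Given $b_i$, this is a sum of at most $nM$ independent uniform signs, each scaled by $1/M$. Hoeffding's inequality gives

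$$\Pr(|Y_i|>\tfrac14)\le2e^{-M/(32n)}\le\frac1{2n^4}.$$

So all $|Y_i|\le\frac14$ except with probability $1/(2n)$. In that event, $n\langle b_z,\mu_S\rangle$ is within $\frac14$ of $1$ for $z\in S$, of $-1$ for $z\in-S$, and of $0$ otherwise. This gives (5). By averaging, some fixed choice of the $b_z$ fails with probability at most $1/n$ over the sample.

There are at most $(2n^3)^n$ decodable sets. Let $M'=\lceil16n\log(2n^3)\rceil$. For each pair $\{V,-V\}$, draw $\xi_V$ independently and uniformly from $\{\pm1/\sqrt{M'}\}^{M'}$. Two independent draws have inner product above $\frac12$ with probability at most $e^{-M'/8}\le(2n^3)^{-2n}$. There are fewer than $(2n^3)^{2n}$ pairs of draws, so a valid choice exists. ∎

### B.2 Regularity and the Behavior of GD

We use the following standard facts about a convex $G$-Lipschitz function $\Phi$. Its Moreau envelope $\Phi_\delta$ is convex, $G$-Lipschitz and $(1/\delta)$-smooth, and $\inf\Phi\le\Phi_\delta\le\Phi$. Moreover,

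$$\nabla\Phi_\delta(u)\in\partial\Phi(u')\quad\text{for some }u'\text{ with }\|u'-u\|\le G\delta.\tag{11}$$

Each $A_V$ is convex and 2-Lipschitz, so these facts apply to our $\Phi$ with $G=2$. Since every $A_V(0,0)<0$, we have $\Phi_\delta\ge0=\Phi_\delta(0,0)$. The function $\phi_z$ is the Moreau envelope of $\operatorname{dist}(\cdot,C_z)$ with parameter $1$, so it is convex, 1-Lipschitz and 1-smooth.

Thus $\ell_1$ is convex, with Lipschitz constant at most $3\beta+\frac12\le1$ and smoothness at most $\gamma+\frac12\le1$. The loss $\ell_2$ is convex, with Lipschitz constant at most $1/\sqrt3+\beta\le1$ and smoothness $\frac12$.

Since $\mathbb Eb_z=0$,

$$L_1=\beta\Phi_\delta+\tfrac12\mathbb E_z\phi_z,\qquad L_2=f,\qquad\ell_0(\cdot;z)=\tfrac12f+\tfrac\beta2\Phi_\delta+\tfrac14\phi_z.\tag{12}$$

Every term is nonnegative and vanishes at $\theta^*=0$. Also $\|\theta_0\|=1$. This proves Assumption 2.1 and the claims about minimizers.

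The gradients of $\Phi_\delta$ and $\phi_z$ vanish at the origin. Hence GD keeps $p=y=0$ and runs GD on $f/2$ in the $x$ block. The standard convex rate gives $\mathcal E(\tilde\theta_T)\le1/(2\alpha T)$.

### B.3 The Decoder and the Path Length

Fix a decodable set $S$ and let $\omega=\|\mu_S\|$. Averaging (5) over $z\in S$ gives $\frac3{4n}\le\omega^2\le\frac5{4n}$.

**Lemma B.1.** *Let $p=a\mu_S/\omega$ and $y=sv_S$, with $a\in\mathbb R$ and $s\ge0$. Then*

$$\nabla\Phi_\delta(p,y)=(\pi\mu_S,\,-\eta v_S)$$

*for some $\pi\in[-1,1]$ and $\eta\ge0$, with $\eta>0$ if and only if $\pi\ne0$. If $a\ge\rho/32$, then $\pi=1$.*

*Proof.* First let $a\ge0$. For decodable $V\ne S$, the sets $S\setminus V$ and $V\setminus S$ have the same positive size. So (5) gives

$$\langle\mu_S-\mu_V,\mu_S\rangle\ge\frac1{2n^2}\ge\frac{\omega^2}{3n}.$$

Since $\langle v_V,y\rangle\ge0$, and $0<\psi\le1$ on $[0,\infty)$,

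$$A_V(p,y)\le\Big(1-\frac1{3n}\Big)a\omega-30n\delta+\delta,\qquad A_S(p,y)\ge a\omega-30n\delta.$$

If $a\omega\le30n\delta$, then $A_V\le-9\delta$. If $a\omega\ge30n\delta$, then $A_V\le A_S-9\delta$. In both cases

$$A_V(p,y)\le\max\{0,A_S(p,y)\}-9\delta.$$

Let $(p',y')$ be the point given by (11). Moving to it changes each piece by at most $4\delta$, so only the pieces $0$ and $A_S$ can be active there. Hence, for some $\pi\in[0,1]$,

$$\nabla\Phi_\delta(p,y)=\pi\,\nabla A_S(p',y')=\big(\pi\mu_S,\ \pi\delta\,\psi'(\langle v_S,y'\rangle)\,v_S\big).$$

This has the stated form because $\psi'<0$ everywhere.

If $a\ge\rho/32$, then $a\omega\ge\rho/(64\sqrt n)\ge60n\delta$. So $A_S(p',y')\ge30n\delta-4\delta>0$, which forces $\pi=1$.

For $a<0$, apply the argument to $-S$, using $\mu_{-S}=-\mu_S$ and $v_{-S}=v_S$. ∎

**Lemma B.2.** *Let $x_0=J^{-1/2}\mathbf 1$ and $x_{t+1}=x_t-\lambda_t\nabla f(x_t)$ with arbitrary $\lambda_t\ge0$. Suppose $\|x_T\|_\infty\le1/(2\sqrt J)$. Then for every $t^*<T$,*

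$$\sum_{t<T,\ t\ne t^*}\|x_{t+1}-x_t\|\ge\frac{\sqrt J}{32}.$$

*Proof.* Let $X_t=\sqrt J\,x_t$. Call coordinate $k$ *open* at time $t$ if $X_{t',k}>\frac12$ for all $t'\le t$. By induction, an open coordinate lies in $(\frac12,1]$. In step $t$ it therefore decreases by

$$\lambda_t2^{-k}X_{t,k}\in[\lambda_t2^{-k-1},\ \lambda_t2^{-k}].$$

If $k$ is the smallest open index, the total decrease of the open coordinates in that step is at most $\lambda_t2^{-k+1}\le4\|X_{t+1}-X_t\|_\infty$.

No coordinate is open at time $T$. So each coordinate decreases by at least $\frac12$ over the steps that it begins open. Summing over coordinates,

$$\sum_{t<T}\|X_{t+1}-X_t\|_\infty\ge J/8.$$

Let $\Sigma$ be this sum with step $t^*$ removed. By the triangle inequality, the removed term is at most $\|X_T-X_0\|_\infty+\Sigma\le\frac32+\Sigma$. Thus $2\Sigma\ge J/8-\frac32\ge J/16$, since $J\ge24$. Dividing by $\sqrt J$ proves the claim. ∎

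### B.4 Proof of Proposition 5.2

The first sentence of the proposition was proved in Appendix B.2.

**An invariant half-plane.** We show by induction that $p_t=a_t\mu_S/\omega$ and $y_t=s_tv_S$ with $s_t\ge0$, starting from $a_0=s_0=0$. At such a point, $y_t\in C_z$ for every $z\in S$, so $\nabla\phi_z(y_t)=0$ for these $z$. Lemma B.1 gives

$$g_1=\big(0,\ -\beta(1-\pi_t)\mu_S,\ -\beta\eta_tv_S\big),\qquad g_2=\big(\nabla f(x_t),\ \beta\mu_S,\ 0\big).$$

The update is therefore

$$x_{t+1}=x_t-\lambda_{2,t}\nabla f(x_t),\qquad a_{t+1}=a_t+U_t-W_t,\qquad s_{t+1}=s_t+\lambda_{1,t}\beta\eta_t,$$

where $U_t=\lambda_{1,t}\beta(1-\pi_t)\omega\ge0$ and $W_t=\lambda_{2,t}\beta\omega$. This completes the induction and shows that $s_t$ is nondecreasing.

Note that $g_1\ne0$, because $\pi_t=1$ implies $\eta_t>0$. The two gradients are linearly independent unless $\nabla f(x_t)=0$ and $\pi_t=0$, in which case $g_0=0$.

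**Before time $T_1$.** For $t<T_1$, some coordinate of $x_t$ exceeds $1/(2\sqrt J)$ in absolute value. Hence $f(x_t)\ge2^{-J}/(8J)$, and (12) gives the first bound of the proposition.

For the same reason $\|\nabla f(x_t)\|\ge\gamma$. Since $\|g_1\|\le3\beta\le\gamma/3\le\|g_2\|/3$, the balance inequality applies. Let $q_t=\|x_{t+1}-x_t\|$. Then

$$U_t+(s_{t+1}-s_t)\ge\lambda_{1,t}\|g_1\|\ge\rho q_t,\qquad W_t\le\lambda_{2,t}\gamma\delta\le\delta q_t\le\frac\rho2q_t.\tag{13}$$

**The distance travelled along $v_S$.** Suppose $T_1<\infty$. Let $t^*$ be the last time before $T_1$ with $a_t<\rho/32$. It exists because $a_0=0$ and $T_1\ge1$. Summing (13) over $t<t^*$ gives

$$a_{t^*}+s_{t^*}\ge\frac\rho2\sum_{t<t^*}q_t.$$

For $t^*<t<T_1$, Lemma B.1 gives $U_t=0$, so $s_{t+1}-s_t\ge\rho q_t$. Step $t^*$ does not decrease $s_t$. By Lemma B.2 and $\sqrt J\ge4$,

$$s_{T_1}\ge\frac\rho2\sum_{t<T_1,\ t\ne t^*}q_t-\frac\rho{32}\ge\frac{\rho\sqrt J}{64}-\frac\rho{32}\ge\frac{\rho\sqrt J}{128}.$$

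By monotonicity, the same bound holds for all $t\ge T_1$.

**The test loss.** A new example lies outside $S\cup(-S)$ with probability $1-n^{-2}\ge\frac34$. For such a $z$, every generator $v_V$ of $C_z$ has $V\ne\pm S$. The vector $u=(-\frac12,\xi_S)$ then satisfies

$$\langle u,v_V\rangle\le0,\qquad\langle u,v_S\rangle=\frac1{2\sqrt2},\qquad\|u\|=\frac{\sqrt5}2.$$

Hence $\operatorname{dist}(s_tv_S,C_z)\ge s_t/\sqrt{10}\ge s_t/4$. By (12), for $t\ge T_1$,

$$\mathcal E(\theta_t)\ge\frac14\cdot\frac34\,h(s_t/4)\ge\frac3{16}\,h\Big(\frac{\rho\sqrt J}{512}\Big).$$

This is the second bound. ∎

### B.5 Proofs of Theorems 3.4, 3.6 and 3.3

**Proof of Theorem 3.4.** Take $J=23+\lceil\log_2(1/\rho)\rceil\ge24$. Then $2^{-J}\ge2^{-24}\rho$, and $\rho J^2$ is bounded by an absolute constant for $0<\rho\le\frac12$. So $2^{-J}/(16J)=\Omega(\rho^2J)$. Also $\rho\sqrt J\le512$, so $h(\rho\sqrt J/512)=\Omega(\rho^2J)$. Since $J\ge\log(1/\rho)$, Lemma 5.1 and Proposition 5.2 give the theorem. ∎

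**Proof of Theorem 3.6.** Take $\rho=c/2$, so that CAGrad is $\rho$-balanced by Lemma 3.2. Since $h(u)\ge u-\frac12$, some $J\ge24$ with $J=O((1+A)^2/c^2)$ satisfies $\frac3{16}h(\rho\sqrt J/512)\ge A$. By Lemma A.1 and (12), $\hat L_0(\theta_t)\to0=\min\hat L_0$. When $S$ is decodable, the first bound of Proposition 5.2 then forces $T_1<\infty$. The second gives $\mathcal E(\theta_t)\ge A$ for all $t\ge T_1$. ∎

**Proof of Theorem 3.3.** For the upper bound, first let $c\le\frac1{20}$. Take $\alpha=1$ and $T=\lfloor\min\{\sqrt n,c^{-2}\}\rfloor$. Then $24c^2\log T\le48c^2\log(1/c)\le1$, and Theorem 3.5 gives $O(n^{-1/2}+c^2\log(e/c))$. For $c>\frac1{20}$, stopping at $T=0$ suffices, because $\mathcal E(\theta_0)\le\frac12$.

For the lower bound, Lemma 3.2 and Theorem 3.4 with $\rho=c/2$ give $\mathcal R(n,c)=\Omega(c^2\log(e/c))$.

The term $n^{-1/2}$ follows from the classical two-point argument. Let $\varepsilon=1/(4\sqrt n)$ and $\theta_0=0\in\mathbb R$. Give both tasks the loss $\frac12(z\theta+\varepsilon h(\theta))$, where $z\in\{\pm1\}$ has mean $\pm\varepsilon$. Assumption 2.1 holds with $\theta^*=\mp1$, and any output with $\pm\theta\ge0$ has excess risk at least $\varepsilon/4$.

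The Kullback–Leibler divergence between the two laws of the sample is $n\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{16}$. By Pinsker's inequality, their total variation distance is below $\frac12$. So for any learner, under one of the two laws, the excess risk is at least $\varepsilon/4$ with probability at least $\frac14$. Thus $\mathcal R(n,c)\ge1/(64\sqrt n)$, which completes the proof. ∎
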